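\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{lemmaa}{Lemma A}
\newtheorem*{lemmab}{Lemma B}
\newtheorem*{lemmac}{Lemma C}

\newcommand{\mC}{{\mathcal C}}
\newcommand{\mI}{{\mathcal I}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mN}{{\mathcal N}}
\newcommand{\mO}{{\mathcal O}}
\newcommand{\mX}{{\mathcal X}}
\newcommand{\bN}{{\mathbb N}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\sQ}{{\mathsf Q}}
\newcommand{\sF}{{\mathsf F}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}
\title{Flow level insensitivity and external quasi-reversibility for multi-class queueing networks}
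\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A queueing network that carries each document one packet at a time defines a bandwidth sharing model, whose rates are the throughputs of the closed network. This model is insensitive to document size distributions when the queues are quasi-reversible. We prove a converse for lossless Markov queues with single departures and finitely many states for each set of packets. Such a queue gives an insensitive model in every network that it forms with at most two exponential FIFO queues and with exponential propagation delays if and only if it is externally quasi-reversible, that is, quasi-reversible up to information that its arrivals and departures cannot reveal. Poisson departures are not enough. If the queue also ignores classes, the resulting allocations are spinning allocations.
\end{abstract}

\section{Introduction}
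Walton \cite{Wa11}, extending \cite{Wa09}, shows that a multi-class queueing network in which documents are sent packet by packet converges to a bandwidth sharing model as the packets become small. The limit, called the spinning network, is insensitive to the distribution of document sizes. These two conclusions have different origins. Convergence comes from a law of large numbers, and it is pointed out in \cite{Wa11} that the argument is not tied to product form queues. Insensitivity is inherited from the quasi-reversible queues of Baskett et al.\ \cite{BCMP75} and Kelly \cite{Ke79} that make up the prelimit network. We ask which other queues could be used at the packet level without losing insensitivity at the flow level.

One might expect many, because the limit remembers only mean throughputs. A network with one route is insensitive whatever its queues are. So is a single processor sharing link whose capacity fluctuates on the timescale of packets, although that link is not quasi-reversible. We prove that no such gain survives in all networks. If a Markov queue is not quasi-reversible, in a way that can be seen from outside it, then some network of that queue and ordinary exponential queues is sensitive.

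At the flow level, Bonald and Prouti\`ere \cite{BP02}, building on Whittle \cite{Wh85}, showed that insensitivity is equivalent to a balance property of the allocation; see also Zachary \cite{Za07}. They studied the spinning allocation in \cite{BP04}. At the packet level, the sufficiency of quasi-reversibility for product form goes back to Muntz \cite{Mu72} and Kelly \cite{Ke79}; see also Walrand \cite{Wal83}. The closest converse results that we know are those of Chandy, Howard and Towsley \cite{CHT77}, who relate product form to local and station balance, and of Chao, Miyazawa, Serfozo and Takada \cite{CMST98}, who characterise the Markov networks that have product form. Those results begin from the form of the whole stationary distribution. We assume nothing about that distribution, and begin from one identity between mean throughputs.

\subsection{An informal description of the results}
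Send a set $S$ of packets to a queue at times scattered uniformly over the past, and suppose that none has yet left. This gives a measure $\pi_S$ on the states of the queue. Quasi-reversibility says that the departure of a packet $p$ turns $\pi_S$ into $\pi_{S-p}$. We call the queue \emph{externally} quasi-reversible if the measure left by the departure cannot be told apart from $\pi_{S-p}$ by sending in further packets and recording departure times. Some such weakening is unavoidable, since one can add to the state of any queue a record of its past which has no effect on its behaviour.

Our main result, Theorem \ref{main}, states that this condition is necessary and sufficient for a queue to give insensitivity in all of a family of test networks. It applies to any Markov queue that loses no packets, releases them one at a time, and has finitely many states for each set of packets present. This allows phase-type packet sizes, priorities, vacations and modulated service. It does not allow losses or deterministic packet sizes.

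The proof of necessity uses two FIFO queues. The first is placed downstream and acts as a measuring device. In light traffic, balance makes the delays that packets cause one another symmetric, and the delays in a fast FIFO queue are symmetric only if its input has a flat joint intensity. This forces the queue under test to have Poisson departures. The second FIFO queue lets a departing packet disturb packets that have not yet reached the queue under test. Applying the first step to this pair of queues shows that a departure leaves no observable trace. The light traffic expansion is of the kind developed by Reiman and Simon \cite{RS89} and B{\l}aszczyszyn \cite{Bl95}.

\subsection{Organisation}
Section \ref{notation} fixes notation. Section \ref{queues} defines Markov queues and external quasi-reversibility, and finds the throughputs of closed networks of queues with this property. Section \ref{bandwidth} recalls the flow level model. Theorem \ref{main} is proved in Section \ref{characterisation}, and Section \ref{consequences} applies it.

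\section{Notation and network structure}\label{notation}
A \emph{packet} has a name, and a class taken from a finite set $\mC$. The letters $S,T,J,U$ denote finite sets of packets, and $S+p$ and $S-p$ are the results of adding and removing packet $p$. For $x\in\bR^S$ and $T\subseteq S$, we write $x_T$ for the restriction of $x$ to $T$. Measures are row vectors, functions are column vectors, and $\one$ is the constant function $1$.

A \emph{network} has a finite set $\mJ$ of queues and a finite set $\mI$ of routes. A route is a non-empty finite sequence of stages. Each stage specifies a queue and the class that a packet has there. Route $i$ has $\zeta_{ji}$ stages at queue $j$. The vector $n\in\bZ_+^{\mI}$ counts the documents on each route, and each document has one packet in the network. We write $|n|=\sum_i n_i$ and $n!=\prod_i n_i!$, and $e_i$ for the $i$-th unit vector.

\section{Multi-class queueing networks}\label{queues}

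\subsection{Markov queues}
A \emph{queue} has, for each $S$, a finite non-empty set $\mX_S$ of states in which it holds exactly the packets of $S$. It also has three kinds of matrices.
\begin{itemize}
\item The stochastic matrix $A_p$, from $\mX_S$ to $\mX_{S+p}$, gives the effect of an arrival of $p$.
\item The non-negative matrix $D_p$, from $\mX_S$ to $\mX_{S-p}$, gives the rates of the transitions at which $p$ departs.
\item The off-diagonal entries of $L_S$ are the rates of transitions within $\mX_S$. Its diagonal is fixed by $L_S\one+\sum_{p\in S}D_p\one=0$.
\end{itemize}
This is a reacting system in the sense of \cite{Mi13}, with named packets. We drop the subscript from $L_S$ when it is clear. Every queue in this paper satisfies the following.

\begin{assumption}\label{a1}
a) Names are irrelevant. That is, class-preserving bijections $S\to S'$ induce bijections $\mX_S\to\mX_{S'}$, compatibly with composition, and these preserve the matrices $A$, $D$ and $L$.\\
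b) A non-empty queue eventually releases a packet: $e^{tL_S}\to0$ as $t\to\infty$ for $S\neq\emptyset$.\\
c) The generator $L_\emptyset$ has a unique stationary distribution, $\pi_\emptyset$.
\end{assumption}

The queues of \cite{Ke79,Wa11} are examples. There $\mX_S$ is the set of orderings of $S$. An arrival that brings the population to $m$ takes position $l$ with probability $\delta(l,m)$, and the packet in position $l$ of $m$ departs at rate $\phi(m)\gamma(l,m)$, where $\phi(m)>0$ and $\gamma(\cdot,m)$ is a probability vector. We call these \emph{Kelly queues}. Two of them have a special role. By a \emph{FIFO queue} of rate $\beta$ we mean a single exponential server of that rate working in order of arrival. By a \emph{delay} of rate $\alpha$ we mean an infinite server queue with exponential service of that rate.

\subsection{Histories}\label{histories}
Suppose that a queue holds $T$ at time $u$, and that the later arrivals are those of a set $J$, disjoint from $T$, at times $a\in\bR^J$. Let $d\in\bR^{T\cup J}$ be a list of departure times. Suppose that all these times are distinct and exceed $u$, and that $a_q<d_q$ for $q\in J$. Arrange them as $t_1<\dots<t_m$, and let $M_l$ be the matrix $A_q$ or $D_q$ of the event at $t_l$. Define the function on $\mX_T$
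\[
\omega_T(u;a,d)=e^{(t_1-u)L}M_1e^{(t_2-t_1)L}M_2\cdots e^{(t_m-t_{m-1})L}M_m\one ,
\]
and set $\omega_T=0$ for all other arguments. This is the density of the departure times, as a function of the initial state. By Assumption \ref{a1}b), there are $C,\epsilon>0$, depending on $T\cup J$, such that
\begin{equation}\label{bound}
0\le\omega_T(u;a,d)\le C\exp\Big(-\epsilon\sum_{q\in T}(d_q-u)-\epsilon\sum_{q\in J}(d_q-a_q)\Big).
\end{equation}
For a queue that starts empty, put $k_S(a,d)=\pi_\emptyset\,\omega_\emptyset(u;a,d)$, where $a,d\in\bR^S$ and $u$ is any time before the first arrival. For $J\subseteq S$ define
\[
H_{S,J}(a_J,d)=\int_{\bR^{S\setminus J}}k_S(a,d)\rd a_{S\setminus J},\qquad h_S(d)=H_{S,\emptyset}(d).
\]
We call $h_S$ the \emph{departure intensity}. These functions are unchanged when all times are shifted together. By \eqref{bound} and dominated convergence, they are bounded, and are continuous wherever their arguments are distinct.

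In an \emph{open network} there is one packet on each route, which enters at a given time and follows its route once. Viewed as a whole, an open network has matrices $A,D,L$ indexed by the subsets of its packets, and these satisfy Assumption \ref{a1}b) and c). So it too has functions $k_S$ and $h_S$, and \eqref{bound} holds. Between the movements of packets, its evolution is the tensor product of the evolutions $e^{tL}$ of its queues. A movement between two queues applies $D_p$ to one factor and $A_p$ to another. Hence, if no route visits a queue twice, the joint density of all the movement times, given the entry times, is the product of the functions $k$ of the individual queues.

\subsection{External quasi-reversibility}
Let $\mO_T$ be the linear span of the functions $\omega_T(0;a,d)$, over all $J$, $a$ and $d$. For measures on $\mX_T$, write $\mu\sim\mu'$ if $\mu f=\mu'f$ for all $f\in\mO_T$. This says that no finite sequence of arrivals produces departures that distinguish $\mu$ from $\mu'$. Spaces of this kind are familiar from the study of functions of Markov chains \cite{BK57}.

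\begin{lemma}\label{closure}
We have $\one\in\mO_T$, $L_T\mO_T\subseteq\mO_T$, $A_p\mO_{T+p}\subseteq\mO_T$ and $D_p\mO_{T-p}\subseteq\mO_T$.
\end{lemma}
\begin{proof}
The space $\mO_T$ is finite dimensional, and so is closed under limits and integrals. Taking $J=\emptyset$ and integrating over $d$ gives $\one$. Postponing all events by $t$ multiplies $\omega$ by $e^{tL}$, and we may differentiate in $t$. If we also insert an arrival or departure of $p$ at time $t$, renaming a later packet if necessary, then $\omega$ is multiplied by $e^{tL}A_p$ or $e^{tL}D_p$. Now let $t\downarrow0$.
\end{proof}

Starting from $\pi_\emptyset$, define measures $\pi_S$ on $\mX_S$ recursively by
\begin{equation}\label{pi}
\pi_SL_S+\sum_{p\in S}\pi_{S-p}A_p=0 .
\end{equation}
Since $(-L_S)^{-1}=\int_0^\infty e^{tL_S}\rd t$, the measure $\pi_S$ is the integral, over all arrival times before $u$, of the law of the state at time $u$ on the event that no packet has left. Its mass $b(S)=\pi_S\one$ is positive. We say that the queue is \emph{externally quasi-reversible} if
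\begin{equation}\label{eqr}
\pi_SD_p\sim\pi_{S-p}\qquad\text{for all }S\text{ and all }p\in S .
\end{equation}
For a Kelly queue, $\pi_S$ gives each ordering the mass $\prod_{l=1}^{|S|}\phi(l)^{-1}$, and \eqref{eqr} holds with equality.

\begin{remark}\rm
Suppose that the queue is stable under Poisson arrivals of rates $\lambda_c>0$, $c\in\mC$. Name the packets present at random, and write the stationary probabilities as $\mu_S\prod_c\lambda_c^{m_c}/m_c!$, where $S$ has $m_c$ packets of class $c$. Quasi-reversibility in the usual sense \cite{Ke79} is the condition $\mu_SD_p=\mu_{S-p}$. Subtracting it from the equilibrium equations leaves \eqref{pi}. Thus usual quasi-reversibility is \eqref{eqr} with equality in place of $\sim$. The two notions agree whenever each $\mO_S$ contains all functions on $\mX_S$.
\end{remark}

We next express \eqref{eqr} without reference to states. The condition says that the queue does not anticipate its input when time is reversed. Compare \cite[Theorem 4.1]{Mi13} for the usual notion.

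\begin{lemma}\label{backward}
A queue is externally quasi-reversible if and only if, whenever $J\subseteq S$ and $p\in S\setminus J$, the function $H_{S,J}(a_J,d)$ does not vary with $d_p$ on the set where its arguments are distinct and $d_p$ is the least of them.
\end{lemma}
\begin{proof}
Take such arguments, and put $u=d_p$. Split the integral defining $H_{S,J}$ according to the set $T$ of packets that arrive before $u$. Split the integral defining $H_{S-p,J}$ at the same time $u$, writing the set as $T-p$. This gives
\begin{equation}\label{split}
H_{S,J}(a_J,d)-H_{S-p,J}(a_J,d_{S-p})=\sum_{T:\,p\in T\subseteq S\setminus J}(\pi_TD_p-\pi_{T-p})\,\Omega_T ,
\end{equation}
where
\[
\Omega_T=\int\omega_{T-p}(u;a_{S\setminus T},d_{S-p})\rd a_{S\setminus(T\cup J)}\ \in\ \mO_{T-p}.
\]
If \eqref{eqr} holds then the right side of \eqref{split} vanishes, so $H_{S,J}$ does not vary with $u$.

For the converse, let $u\to-\infty$ in \eqref{split}. For $T\ne\{p\}$ we have $\Omega_T\to0$ by \eqref{bound}. The measure $\pi_{\{p\}}D_p$ has mass one, so $(\pi_{\{p\}}D_p-\pi_\emptyset)e^{tL_\emptyset}\to0$ as $t\to\infty$. By dominated convergence, the term $T=\{p\}$ also tends to zero. So if the left side of \eqref{split} does not vary with $u$, both sides are zero.

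We now prove $\pi_TD_p\sim\pi_{T-p}$ by induction on $|T|$. Take any $J$ disjoint from $T$, and let $S=T\cup J$. The terms of \eqref{split} indexed by proper subsets of $T$ vanish by the induction hypothesis. What remains is $(\pi_TD_p-\pi_{T-p})\,\omega_{T-p}(u;a_J,d_{S-p})=0$, and these functions span $\mO_{T-p}$.
\end{proof}

\subsection{Closed networks}
In the \emph{closed network} with population $n$, there are $n_i$ named packets on route $i$, and a packet that completes its route begins it again. This is a finite Markov chain. The next assumption takes the place of the irreducibility assumed in \cite{Wa11}.

\begin{assumption}\label{a2}
For every $n$, the closed network has a unique stationary distribution.
\end{assumption}

We let $\Lambda_i(n)$ be the stationary rate at which route $i$ is completed. Assumption \ref{a2} holds if every route begins with a delay used by no other stage. Indeed, by Assumption \ref{a1}b) the chain can then move from any state to one where all packets are in these delays. By Assumption \ref{a1}c), the other queues can then reach prescribed recurrent empty states before any packet leaves. In this case $\Lambda_i(n)>0$ whenever $n_i>0$.

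A \emph{placement} $\sigma$ assigns a stage to each packet. Let $S_j(\sigma)$ be the set of packets that it puts at queue $j$, with the classes of their stages. The following is the usual product form calculation, carried out only on observable functions.

\begin{theorem}\label{sufficient}
Suppose that Assumption \ref{a2} holds and that every queue is externally quasi-reversible. Then, for $n_i>0$,
\[
\Lambda_i(n)=\frac{\Phi(n-e_i)}{\Phi(n)},\qquad\text{where}\quad\Phi(n)=\frac1{n!}\sum_\sigma\prod_{j\in\mJ}b_j(S_j(\sigma))
\]
and the sum is over the placements of a population $n$.
\end{theorem}
\begin{proof}
Let $G$ be the generator of the closed network, and define
\[
\pi=\bigoplus_\sigma\bigotimes_j\pi^j_{S_j(\sigma)},\qquad\mO=\bigoplus_\sigma\bigotimes_j\mO^j_{S_j(\sigma)} .
\]
Lemma \ref{closure} gives $\one\in\mO$ and $G\mO\subseteq\mO$. Take $f$ in the summand of $\mO$ indexed by $\sigma$. Then $\pi Gf$ has one term for each queue $j$, in which $L^j$ acts on the $j$-th factor of $\pi$. It also has one term for each packet $p$, which describes the move of $p$ from its preceding stage by $D_p$ followed by $A_p$.

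Since $A_pf$ lies in a tensor product of spaces $\mO^j$, condition \eqref{eqr} lets us replace the factor $\pi_{S}D_p$ in the latter term by $\pi_{S-p}$. The term then differs from $\pi f$ only at the queue $j$ that holds $p$ under $\sigma$, where $\pi^j_{S_j(\sigma)}$ is replaced by $\pi^j_{S_j(\sigma)-p}A_p$. By \eqref{pi}, the terms belonging to each queue sum to zero.

Thus $\pi Gf=0$, and hence $\pi e^{tG}f=\pi f$, for all $f\in\mO$. Letting $t\to\infty$ shows that the stationary mean of $f\in\mO$ is $\pi f/\pi\one$, where $\pi\one=n!\,\Phi(n)$. The rate at which a packet $p$ completes route $i$ is the function $f$ that equals $D_p\one$ when $p$ is at its last stage, and is zero otherwise. It lies in $\mO$, and \eqref{eqr} gives $\pi f=(n-e_i)!\,\Phi(n-e_i)$. Summing over the $n_i$ packets of route $i$ gives the result.
\end{proof}

\section{Bandwidth sharing networks}\label{bandwidth}
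We use the stochastic flow level model of Massouli\'e and Roberts \cite{MR00}. Documents arrive on route $i$ as a Poisson process of rate $\nu_i>0$, with independent sizes of mean $\mu_i^{-1}$. When the population is $n$, each document on route $i$ is transferred at rate $\Lambda_i(n)/n_i$.

Under Assumption \ref{a2}, this is the almost sure long run rate at which each route $i$ packet completes its route in the closed network, from any initial state. That is the property on which the limit theorem of \cite{Wa11} rests. We take the flow level model as our object of study, and none of our proofs uses that limit theorem.

To avoid questions of stability, we reject arrivals when $|n|$ equals a threshold $K\in\bN$. We call the network \emph{insensitive} if, for all $K$, $\nu$ and $\mu$, a single distribution of $n$ is stationary for all document size distributions on $\bR_+$ with these means. Otherwise it is \emph{sensitive}.

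\begin{proposition}[Bonald and Prouti\`ere \cite{BP02}; Zachary {\cite[Theorem 2 and Example 2]{Za07}}]\label{balance}
Suppose that $\Lambda_i(n)>0$ whenever $n_i>0$. The network is insensitive if and only if there is a positive function $\Phi$ with $\Lambda_i(n)=\Phi(n-e_i)/\Phi(n)$ whenever $n_i>0$.
\end{proposition}

The same criterion applies without a threshold whenever the model is stable. It implies that
\begin{equation}\label{square}
\Lambda_i(n)\,\Lambda_{i'}(n-e_i)=\Lambda_{i'}(n)\,\Lambda_i(n-e_{i'}),\qquad i\ne i',\quad n_i,n_{i'}>0 .
\end{equation}

\section{Insensitivity and external quasi-reversibility}\label{characterisation}

\subsection{Test networks}
A \emph{test network} for a queue $\sQ$ consists of one copy of $\sQ$, at most two FIFO queues, and some delays. We require that each delay is used by just one route, that each route begins with a delay, and that no route visits a queue twice. The number of routes, their classes at $\sQ$, and the positive rates of the FIFO queues and delays are arbitrary. Test networks satisfy Assumption \ref{a2}.

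\subsection{Theorem and proof}

\begin{theorem}\label{main}
For a queue $\sQ$ satisfying Assumption \ref{a1}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sQ$ is externally quasi-reversible.
\item[(ii)] Every network that satisfies Assumption \ref{a2}, and consists of copies of $\sQ$ and of externally quasi-reversible queues, is insensitive.
\item[(iii)] Every test network for $\sQ$ is insensitive.
\item[(iv)] Every test network for $\sQ$ satisfies \eqref{square} for $n\in\{0,1\}^{\mI}$.
\end{enumerate}
If these fail, then some test network for $\sQ$ is sensitive for Lebesgue almost every choice of the rates of its FIFO queues and delays.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Theorem \ref{sufficient} and Proposition \ref{balance} show that (i) implies (ii). Since FIFO queues and delays are Kelly queues, (ii) implies (iii). By Proposition \ref{balance}, (iii) implies (iv). By Cramer's rule, both sides of \eqref{square} are rational functions of the rates in a test network. So if \eqref{square} fails for one choice of rates, it fails for almost all. The last assertion therefore follows from the equivalence.

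It remains to prove that (iv) implies (i), and we assume (iv) from now on. We first calculate the joint effect of several packets on another in a FIFO queue. We then use one FIFO queue to measure departure intensities, and a second to verify the condition of Lemma \ref{backward}.

\medskip\noindent\textbf{Interactions in a FIFO queue:}\\
Let $|J|=r\ge1$, $y\in\bR^J$ and $U\subseteq J$. Suppose that a tagged packet reaches a FIFO queue of rate $1$ at time $0$, and that the only other arrivals are at the times $-y_q$, $q\in U$. Let $f_U(\cdot,y)$ be the density of the tagged packet's sojourn time, and define
\[
\psi_J(w,y)=\sum_{U\subseteq J}(-1)^{|J\setminus U|}f_U(w,y).
\]

\begin{lemmaa}
Almost everywhere, $\psi_J$ vanishes outside $\bR_+\times\bR_+^J$, and on that set $|\psi_J(w,y)|\le Ce^{-(w+\max_qy_q)/2}$. Moreover, for $q\in J$,
\[
\int\psi_J\rd w=0,\qquad\iint w\,\psi_J\rd w\rd y=r!,\qquad\iint w\,y_q\,\psi_J\rd w\rd y=\kappa_r,
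\]
where $\kappa_r=(r-1)!\sum_{l=1}^rl^2>0$.
\end{lemmaa}
\noindent\textit{Proof of Lemma A.}
If $y_q<0$ then packet $q$ does not affect the tagged packet, and the terms of $\psi_J$ cancel in pairs. Also $\int\psi_J\rd w=0$, since each $f_U$ is a probability density.

Now let all $y_q$ be positive and distinct. Let $t_l$ be the time from the $l$-th arrival to the next, the tagged arrival being the last. Then $\sum_lt_l=\max_qy_q$ and $\sum_ll\,t_l=\sum_qy_q$. Let $P_t$ be the semigroup of the queue length when there are no arrivals, and let $\nabla g(m)=g(m+1)-g(m)$. Including or omitting an arrival, with opposite signs, applies $\nabla$. Therefore
\[
\psi_J(w,y)=(\nabla P_{t_1}\nabla P_{t_2}\cdots\nabla P_{t_r}\,g_w)(0),\qquad g_w(m)=\frac{w^me^{-w}}{m!}.
\]
Only queue lengths $m\le r$ are involved. For these, $|P_tg(m)-g(0)|\le Ce^{-t/2}\max_{l\le m}|g(l)|$. As $\nabla$ annihilates constants, the bound on $\psi_J$ follows.

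Define $\Gamma g=\int_0^\infty(P_tg-g(0))\rd t$, so that $\Gamma g(m)=\sum_{l=1}^m(g(l)-g(0))$. Then
\[
\int_0^\infty\nabla P_t\rd t=R,\qquad\int_0^\infty t\,\nabla P_t\rd t=R\Gamma,\qquad\text{where}\quad Rg(m)=g(m+1)-g(0).
\]
Put $u_1(m)=\int_0^\infty w\,g_w(m)\rd w=m+1$ and $u_2(m)=(m+1)(m+2)/2$. We have $Ru_1=u_1$, $R\Gamma u_1=u_2$ and $R^{l-1}u_2(0)=l$. So, over each of the $r!$ orderings of $y$, the integral of $w\psi_J$ is $1$ and the integral of $w\,t_l\psi_J$ is $l$. The last two claims follow by summing over orderings and using the symmetry of $\psi_J$ in $y$.
\begin{flushright}\textit{End of proof of Lemma A.}\end{flushright}

\noindent\textbf{Measuring departures:}

\begin{lemmab}
Let $\Sigma$ be an open network, with packet set $S$, made from $\sQ$, at most one FIFO queue, and delays each used by just one route. Suppose that no route visits a queue twice. Then the departure intensity $h=h_S$ of $\Sigma$ equals $1$ almost everywhere.
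\end{lemmab}
\noindent\textit{Proof of Lemma B.}
Let $N=|S|$. If $N=1$, the claim follows from translation invariance, so suppose $N\ge2$. For $U\subseteq S$, form a test network $\mN_U$ with one route for each $p\in S$. This route consists of
\begin{itemize}
\item a delay of rate $\theta_p$, which we call \emph{home};
\item the route of $p$ in $\Sigma$, followed by a delay of rate $\alpha_p$;
\item if $p\in U$, a common FIFO queue $\sF'$ of rate $\beta$.
\end{itemize}
Write $\tilde\Sigma$ for $\Sigma$ followed by the delays of rates $\alpha_p$. Its departure intensity is
\[
\tilde h(x)=\int_{\bR_+^S}h(x-s)\prod_{q\in S}\alpha_qe^{-\alpha_qs_q}\rd s .
\]

\emph{Step 1: balance gives a symmetry.}
With one packet on each route, the generator of $\mN_U$ is $G_\theta=G_0+\sum_p\theta_pV_p$. Here $V_p$ acts as $A_p-\mathrm{Id}$ on states where $p$ is at home, with $A_p$ the arrival matrix of the open network, and as zero elsewhere. Zero is a simple eigenvalue of $G_0$, and the other eigenvalues have negative real part. Also $G_\theta\one=0$ for all complex $\theta$. So the stationary distribution $\Pi_\theta$ is analytic near $\theta=0$, and $e^{tG_\theta}\to\one\Pi_\theta$ uniformly on a complex neighbourhood of $0$. In particular, the Taylor coefficients converge. We write $[\theta^S]$ for the coefficient of $\prod_{p\in S}\theta_p$.

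Let $z_p(T)$ be the stationary probability that $p$ is at home when only the packets of $T$ are in the network. In the same way, $z_p(T)$ is analytic near $0$. It depends only on $\theta_T$, and equals $1$ when $\theta_p=0$. The throughput of $p$ is $\theta_pz_p(T)$, so (iv) gives
\[
z_p(S)\,z_q(S-p)=z_q(S)\,z_p(S-q).
\]
Take logarithms and apply $[\theta^S]$. The second factor on each side contributes nothing, because it is free of one of the variables. Since $\theta_p$ divides $1-z_p(S)$, the series $-\log z_p(S)$ and $1-z_p(S)$ differ by a multiple of $\theta_p^2$. Hence $E^U_p:=[\theta^S](1-z_p(S))$ is the same for all $p\in S$. So the same is true of
\[
E_p:=\sum_{U\subseteq S}(-1)^{|S\setminus U|}E^U_p .
\]

\emph{Step 2: a formula for $E_p$.}
Start $\mN_U$ at time $-t$ with all packets at home and the other queues in their distributions $\pi_\emptyset$. Expand $e^{tG_\theta}$ in powers of $\theta$. In the coefficient $[\theta^S]$, each $V_q$ occurs exactly once, at some time $a_q\in[-t,0]$. Packet $q$ is at home until then, so $V_q$ acts as $A_q-\mathrm{Id}$. Multiplying out these factors gives
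\[
E_p^U=\lim_{t\to\infty}\int_{[-t,0]^S}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\bP^U_{a_T}(p\text{ is away from home at time }0)\rd a .
\]
Under $\bP^U_{a_T}$, each $q\in T$ makes a single trip starting at time $a_q$, and the other packets stay at home.

Now take the alternating sum over $U$. If some $q$ is not in $T$, the probability does not depend on whether $q\in U$. So only $T=S$ survives. The probability that $p$ is in $\tilde\Sigma$ does not depend on $U$, and this also cancels. There remains the probability that $p$ is in $\sF'$. Conditionally on the exit times $x$ from $\tilde\Sigma$, its alternating sum over $U$ is
\[
\xi_p(x)=\mathbb I[x_p<0]\int_{-\beta x_p}^\infty\psi_{S-p}\big(w,\,\beta(x_p-x_q)_{q\in S-p}\big)\rd w .
\]
By Lemma A, $\xi_p$ is integrable and is supported where all $x_q\le0$. Since $\tilde h$ is bounded, dominated convergence gives $E_p=\int\tilde h\,\xi_p\rd x$. Substitute $x_q=x_p-y_q/\beta$, use the translation invariance of $\tilde h$, and integrate out $x_p$. We obtain
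\begin{equation}\label{Ep}
E_p=\beta^{-N}\iint w\,\psi_{S-p}(w,y)\;\tilde h(0,-y/\beta)\rd w\rd y ,
\end{equation}
where the argument $0$ is the $p$-th coordinate.

\emph{Step 3: a fast FIFO queue.}
Define
\[
\tilde h_p(x)=\int_{\bR_+^{S-p}}h(x_p,\,x_{S-p}-s)\prod_{q\ne p}\alpha_qe^{-\alpha_qs_q}\rd s .
\]
By translation invariance, this is the convolution of the bounded function $h(0,\cdot)$ with an integrable function, evaluated at $(x_q-x_p)_{q\ne p}$. So $\tilde h_p$ is bounded and continuous. As $\tilde h$ is the convolution of $\tilde h_p$ with an exponential density in coordinate $p$,
\begin{equation}\label{deriv}
\partial_p\tilde h=\alpha_p(\tilde h_p-\tilde h).
\end{equation}
Thus $\tilde h$ has bounded continuous first derivatives. They sum to zero, again by translation invariance. By \eqref{Ep} and Lemma A, as $\beta\to\infty$,
\begin{align*}
\beta^NE_p&=(N-1)!\,\tilde h(0)-\frac{\kappa_{N-1}}{\beta}\sum_{q\ne p}\partial_q\tilde h(0)+o(\beta^{-1})\\
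&=(N-1)!\,\tilde h(0)+\frac{\kappa_{N-1}}{\beta}\,\partial_p\tilde h(0)+o(\beta^{-1}).
\end{align*}
By Step 1, the derivatives $\partial_p\tilde h(0)$ are all equal, and so they are all zero.

Now \eqref{deriv} gives $\tilde h(0)=\tilde h_p(0)$, which does not depend on $\alpha_p$. This holds for every $p$, so $\tilde h(0)$ is a constant $c$ as $\alpha$ varies. By the uniqueness of Laplace transforms, $h=c$ almost everywhere on the negative orthant. By translation, the same holds on $\bR^S$.

Finally, the measure $k_S(a,d)\rd a\rd d$ of $\Sigma$ gives mass $t^N$ to $\{a\in[0,t]^S\}$ and mass $ct^N$ to $\{d\in[0,t]^S\}$. By \eqref{bound}, the symmetric difference of these sets has mass $O(t^{N-1})$. Hence $c=1$.
\begin{flushright}\textit{End of proof of Lemma B.}\end{flushright}

\noindent\textbf{Turning a departure into arrivals:}

\begin{lemmac}
Let $J\subseteq S$ and $p\in S\setminus J$. For the queue $\sQ$, we have $\partial H_{S,J}/\partial d_p=0$, in the sense of distributions, on the set where $d_p<a_q$ for all $q\in J$.
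\end{lemmac}
\noindent\textit{Proof of Lemma C.}
For $J=\emptyset$, apply Lemma B to $\sQ$ alone. So let $|J|=r\ge1$. Write $H(a;u,d)$ for $H_{S,J}$, where now $a=a_J$, $u=d_p$ and $d=d_{S-p}$. Let $\sF$ be a FIFO queue of rate $\beta$. For $U\subseteq J$, define an open network $\Sigma_U$ with packet set $S$ as follows.
\begin{itemize}
\item Packet $p$ visits $\sQ$ and then $\sF$.
\item Each $q\in U$ visits $\sF$, then a delay of rate $\alpha_q$, and then $\sQ$.
\item Each $q\in J\setminus U$ visits a delay of rate $\alpha_q$ and then $\sQ$.
\item The other packets visit only $\sQ$.
\end{itemize}
Let $u$ and $v$ be the times at which $p$ enters and leaves $\sF$. Let $t_q$ be the time at which $q\in J$ enters its delay, and $s_q$ the time that it spends there. By the product formula of Section \ref{histories}, the departure intensity of $\Sigma_U$ at $(v,d)$ is
\[
\iiint H(t+s;u,d)\,\chi_U(u;v,t)\prod_{q\in J}\alpha_qe^{-\alpha_qs_q}\rd u\rd t\rd s ,
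\]
where $s$ ranges over $\bR_+^J$ and
\[
\chi_U(u;v,t)=\int_{\bR^U}k^{\sF}_{U+p}\big((u,x),(v,t_U)\big)\rd x .
\]

For $m$ packets, the density $k^{\sF}(a',d')$ is $\beta^m\exp(-\beta\,|\bigcup_q[a'_q,d'_q]|)$ if each packet departs after it arrives and the two orders agree, and is zero otherwise. It is unchanged by $(a',d')\mapsto(-d',-a')$, which is the familiar reversibility of this queue. So $\chi_U$ is the density at $-u$ of the departure time of $p$, when the arrival times are $(-v,-t_U)$. That is,
\[
\chi_U(u;v,t)=\beta f_U\big(\beta(v-u),\beta(t_q-v)_{q\in J}\big).
\]

By Lemma B, each $\Sigma_U$ has departure intensity $1$ almost everywhere. Take the alternating sum over $U\subseteq J$, and substitute $w=\beta(v-u)$ and $y_q=\beta(t_q-v)$. For almost all $(v,d)$, and simultaneously for all positive rational $\alpha$,
\[
\int_{\bR_+^J}\Big[\iint\psi_J(w,y)\,H\big(v\one+s+\tfrac y\beta;\,v-\tfrac w\beta,\,d\big)\rd w\rd y\Big]e^{-\alpha\cdot s}\rd s=0 .
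\]
The bracket is bounded, so it vanishes for almost all $s$. Put $a=v\one+s$, and let $\varphi(a,v,d)$ be smooth with compact support in $\{v<\min_qa_q\}$. Integrate the bracket against $\varphi$ and shift the variables. Since $\int\psi_J\rd w=0$, we may subtract a term that is free of $w$, and we get
\[
\int H(a;u,d)\,\psi_J(w,y)\,\beta\Big[\varphi\big(a-\tfrac y\beta,u+\tfrac w\beta,d\big)-\varphi\big(a-\tfrac y\beta,u,d\big)\Big]=0 ,
\]
where the integral is over $(a,u,d,w,y)$.

As a function of $(a,u,d)$, the difference quotient has $L^1$ norm at most $w\|\partial_u\varphi\|_1$. It converges in $L^1$ to $w\,\partial_u\varphi$ as $\beta\to\infty$. Since $H$ is bounded, Lemma A and dominated convergence give $r!\int H\,\partial_u\varphi=0$, as required.
\begin{flushright}\textit{End of proof of Lemma C.}\end{flushright}

The function $H_{S,J}$ is continuous where its arguments are distinct. So Lemma C shows that it does not vary with $d_p$ while $d_p$ is the least of them. By Lemma \ref{backward}, $\sQ$ is externally quasi-reversible. This proves that (iv) implies (i).
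\end{proof}

\section{Spinning networks and sensitive networks}\label{consequences}
We first show that, among queues which ignore classes and pass all the tests, nothing beyond the allocations of \cite{Wa11} can be obtained.

\begin{corollary}\label{spinning}
Suppose that $\mC$ has one element. Consider a network satisfying Assumption \ref{a2} in which each queue has the property that all its test networks are insensitive. Write $b_j(m)$ for $b_j(S)$ when $|S|=m$, and put $\phi_j(m)=m\,b_j(m-1)/b_j(m)$. Then $\Lambda$ is the spinning allocation with service rates $\phi_j$. That is, $\Lambda_i(n)=B_{n-e_i}/B_n$, where
\[
B_n=\sum_m\prod_{j\in\mJ}\frac{m_j!}{\prod_{l=1}^{m_j}\phi_j(l)}\prod_{i\in\mI}\frac{\zeta_{ji}^{m_{ji}}}{m_{ji}!},
\]
the sum is over non-negative integer arrays $(m_{ji})$ with $\sum_jm_{ji}=n_i$, and $m_j=\sum_im_{ji}$.
\end{corollary}
\begin{proof}
By Theorem \ref{main}, Theorem \ref{sufficient} applies. We have $b_j(m)=m!/\prod_{l=1}^m\phi_j(l)$. The number of placements with $m_{ji}$ route $i$ packets at queue $j$ is $n!\prod_{j,i}\zeta_{ji}^{m_{ji}}/m_{ji}!$. Hence $\Phi(n)=B_n$.
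\end{proof}

Condition \eqref{eqr} concerns one queue in isolation, and can often be refuted with one or two packets.

\begin{corollary}\label{examples}
Each of the following queues has a sensitive test network.\\
a) A single first-come-first-served server with independent phase-type service times, unless all classes have the same exponential distribution.\\
b) An exponential server that gives fixed unequal shares to packets of two given classes when they are the only packets present, as in preemptive priority or discriminatory processor sharing.\\
c) An exponential processor sharing queue whose speed is a positive non-constant function of an autonomous irreducible finite Markov chain.\\
d) A unit rate exponential server that works on the packet at the front, where an arrival joins the back if the previous event at the queue was an arrival, and the front if it was a departure.
\end{corollary}
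\begin{proof}
By Theorem \ref{main}, it is enough to show that \eqref{eqr} fails.

a) Let $X_p$ and $X_q$ be the service times of two packets, and let $f_q$ be the density of $X_q$. The measure $\pi_{\{p,q\}}D_p$ has mass $\bE X_p$, and under it $q$ is just starting service. Under $\pi_{\{q\}}$, the time until $q$ departs has density $\bP(X_q>t)$. So \eqref{eqr} requires $f_q(t)\,\bE X_p=\bP(X_q>t)$. Thus $X_q$ is exponential with mean $\bE X_p$, whatever the classes of $p$ and $q$.

b) Let $p$ and $q$ have service rates $\beta_p,\beta_q$ when alone, and shares $g,1-g$ when together. Then $\pi_{\{q\}}\one=\beta_q^{-1}$ and
\[
\pi_{\{p,q\}}D_p\one=\frac{g\beta_p(\beta_p^{-1}+\beta_q^{-1})}{g\beta_p+(1-g)\beta_q}.
\]
These are equal only if $g=1/2$.

c) Let $Z$ be the stationary modulating chain, $v$ the speed and $V=\mathrm{diag}(v)$. With one packet, $A_p=\mathrm{Id}$, $D_p=V$ and $\pi_{\{p\}}(V-L_\emptyset)=\pi_\emptyset$. If \eqref{eqr} holds then $\pi_{\{p\}}L_\emptyset f=0$ for all $f\in\mO_\emptyset$. By Lemma \ref{closure},
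\[
\pi_{\{p\}}f=\lim_{t\to\infty}\pi_{\{p\}}e^{tL_\emptyset}f=(\pi_{\{p\}}\one)(\pi_\emptyset f).
\]
Taking $f=v=A_pD_p\one$ gives $\pi_{\{p\}}\one=1/\pi_\emptyset v$. But the strict form of Jensen's inequality gives
\[
\pi_{\{p\}}\one=\int_0^\infty\bE\exp\Big(-\int_0^tv(Z_s)\rd s\Big)\rd t>\frac1{\pi_\emptyset v}.
\]

d) Both $\pi_{\{q\}}$ and $\pi_{\{p,q\}}D_p$ have mass one. The previous event was an arrival under the first, and a departure under the second. So a new packet can overtake $q$ under the second measure but not under the first.
\end{proof}

With Poisson input, the queue in d) has the same queue length process and the same departure times as the M/M/1 queue. So Poisson departures, even when they are independent of the present queue length, do not guarantee insensitivity.

\begin{remark}\rm
Theorem \ref{main} concerns all test networks together, and delays alone would not be a sufficient test. Consider an infinite server queue in which a packet that finds the queue empty has an exponential service time $X$, and any other packet has a two-stage Erlang service time $Y$, both of mean $1$. In a network of this queue and delays, the mean time for a packet to complete its route does not depend on $n$. So $\Lambda_i(n)$ is a constant multiple of $n_i$, and the network is insensitive.

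However, the time until $q$ departs has density $e^{-t}$ under $\pi_{\{q\}}$. Under $\pi_{\{p,q\}}D_p$ it has density $\bP(X>Y+t)+\bP(t<Y<X+t)$, with $X$ and $Y$ independent, and this is asymptotic to $\frac49e^{-t}$. So \eqref{eqr} fails, and some test network containing a FIFO queue is sensitive.
\end{remark}

\end{document}
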